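\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\qm}{q_{\mathrm{mix}}}
\newcommand{\kl}[2]{\mathrm{KL}[#1\,\|\,#2]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title{On the recovery of the posterior mean by invariance-abiding\\ variational inference in wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

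\begin{document}
\maketitle

\begin{abstract}
Gaussian mean-field inference can ignore the data in wide Bayesian neural networks. Kurle et al.\ linked this to an \emph{invariance gap} in the evidence lower bound, and showed that correcting for the gap repairs a linear model observed at a single input. We determine what the correction achieves in a non-linear network. For node permutations in one hidden layer, any Lipschitz activation and any finite dataset, we find the infinite-width limit of the corrected optimisation problem. With Gaussian noise, the optimal predictive converges to a Gaussian process whose mean is \emph{exactly} the limiting posterior mean at every input. Its covariance is given by the unique solution of a convex problem, which also gives the linear growth rate of the invariance gap. The KL divergence to the posterior converges to a positive constant that does not depend on the targets. Under a mild non-degeneracy condition, this constant has order $\sigma^{-2d/(d+2)}$ for small noise $\sigma$ and $d$ weights per node. Finally, we show that recovery of the mean can fail at every larger depth.
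\end{abstract}

\section{Introduction}

The posterior of a wide Bayesian neural network (BNN) predicts like a Gaussian process posterior \cite{neal,hron}. Its most common approximation does not. For odd Lipschitz activations, the Gaussian mean-field distribution that maximises the evidence lower bound (ELBO) predicts like the \emph{prior} as the width grows \cite{coker}.

Kurle et al.\ \cite{kurle} explained such failures through invariances of the likelihood. They compare a mean-field distribution $q_0$ with its average $\qm$ over the invariances. Their main result is that the two make the same predictions, while their ELBOs differ by the invariance gap $\kl{q_0}{\qm}$. For a linear model whose observations share one input, they show further that the corrected ELBO is maximised by the true posterior, and that the gap at this optimum is linear in the dimension. They leave the treatment of the gap in neural networks open. Gelberg et al.\ \cite{gelberg} showed that averaging over node permutations strictly improves the ELBO of any distribution that is not already invariant. Neither result says what the corrected optimum of a network predicts, or whether it avoids collapse.

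We answer these questions for networks with one hidden layer. In Sec.~\ref{sec:limit}, we compute the wide limit of the corrected problem for a general likelihood. The correction allows individual nodes to move far from the prior at bounded total cost, provided that their \emph{mixture} stays close to it. A perturbation of this mixture can then shift the predictive mean in any direction, at the same price as under unrestricted inference.

In Sec.~\ref{sec:regression}, we apply this to regression and obtain our main result, Theorem~\ref{thm:main}. The corrected optimum recovers the posterior mean, without tempering or any tuning parameter. We also identify its covariance, its divergence from the posterior, and the constant in the linear growth of the gap. This takes the analysis of \cite{kurle} from a linear model with one input to non-linear networks with arbitrary data. Two limitations of the correction appear. It does not recover the whole posterior, and we find the sharp order of the error for small noise. Also, as we show in Sec.~\ref{sec:deep}, the restriction to one hidden layer cannot be dropped. Sec.~\ref{sec:background} fixes the setting, and the appendices contain the proofs.

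\section{Background}\label{sec:background}

\subsection{Wide variational Bayesian neural networks}

\paragraph{Network and prior.}
Node $i$ has weights $w_i=(a_i,u_i)\in\R\times\R^{d-1}$, and the network of width $K$ is
\[
f(x)=\frac1{\sqrt K}\sum_{i=1}^K\psi_x(w_i),\qquad \psi_x(a,u)=a\,\phi(u^{\mathrm T}x),
\]
where $\phi$ is Lipschitz. Hidden biases are included by appending a constant coordinate to $x$. The prior is $p=\gamma^{\otimes K}$ with $\gamma=\N(0,I_d)$. Let $H$ be the Hilbert space of real mean-zero functions in $L^2(\gamma)$. Then $\psi_x\in H$, and the prior covariance is $k(x,x')=\ip{\psi_x}{\psi_{x'}}$.

\paragraph{Likelihood.}
The dataset $\D$ is fixed and has inputs $x_1,\dots,x_N$. We write $\psi_n=\psi_{x_n}$ and $\G=(k(x_n,x_{n'}))_{n,n'}$. The log-likelihood is $\Lambda(f(x_1),\dots,f(x_N))$, where $\Lambda$ is continuous, bounded above and of polynomial growth. This covers Gaussian, Student-$t$ and logistic likelihoods. The ELBO is
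\[
\cL(q)=\E_q\Lambda-\kl qp=\ln p(\D)-\kl q{p(\cdot\mid\D)}.
\]

\paragraph{Mean-field family.}
For $\theta=(m,v)$, let $\nu_\theta=\N(m,\mathrm{Diag}(v))$ on $\R^d$. A mean-field distribution is $q_0=\bigotimes_i\nu_{\theta_i}$. The variances may range over $(0,\infty)$, as is usual, or over $(0,1)$, which is what the product of prior and Gaussian likelihood approximation in \cite{kurle} gives. All our results hold for both choices.

\subsection{The invariance gap}

The invariance-abiding approximation for node permutations is
\[
\qm=\frac1{K!}\sum_{\tau}\ \bigotimes_{i=1}^K\nu_{\theta_{\tau(i)}},
\]
where $\tau$ runs over all permutations. Every symmetric function of the nodes has the same law under $q_0$ and $\qm$. Applying this to $f$ and to $\ln(\qm/p)$ gives the identity of \cite{kurle}:\footnote{The difference of the ELBOs is printed there with the opposite sign.}
\begin{equation}\label{eq:gap}
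\cL(\qm)-\cL(q_0)=\kl{q_0}p-\kl\qm p=\kl{q_0}\qm .
\end{equation}

\begin{definition}[Optimal sequence]
Let $\cL_K^*$ be the supremum of $\cL(\qm)$ over the mean-field parameters at width $K$. A sequence of parameters, one for each width, is \emph{optimal} if $\cL(\qm)=\cL_K^*-o(1)$.
\end{definition}

We describe the parameters by their empirical distribution $\pi_K=K^{-1}\sum_i\delta_{\theta_i}$.

\section{Wide limit of the invariance-abiding approximation}\label{sec:limit}

\paragraph{Decompositions of the prior.}
Let $\Pi$ be the set of probability measures $\pi$ on $\Theta=\R^d\times[0,\infty)^d$ with $\int\nu_\theta\,d\pi=\gamma$. Write $\nu(g)=\int g\,d\nu$. For $\pi\in\Pi$, define an operator on $H$ by
\[
\ip g{A_\pi g'}=\int\nu_\theta(g)\,\nu_\theta(g')\,d\pi .
\]
Then $\ip g{(I-A_\pi)g'}=\int\Cov_{\nu_\theta}(g,g')\,d\pi$, so $0\le A_\pi\le I$. With $\kappa(t)=-t-\ln(1-t)$, put
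\[
J(\pi)=\frac12\tr\kappa(A_\pi)=\frac12\sum_{r\ge2}\frac{\tr A_\pi^r}{r}\in[0,\infty],
\qquad
\mathcal I(\pi)=-\frac12\int\sum_{j=1}^d\ln v_j\,d\pi .
\]

\paragraph{Limiting objective.}
For $h\in H$, let $f_{\pi,h}$ be the Gaussian process with mean $\ip h{\psi_x}$ and covariance $\ip{\psi_x}{(I-A_\pi)\psi_{x'}}$. Define
\[
\mathcal F(\pi,h)=\E\,\Lambda\big(f_{\pi,h}(x_1),\dots,f_{\pi,h}(x_N)\big)-\tfrac12\|h\|^2-J(\pi).
\]
We say that the predictive converges if, at every finite set of inputs, $f$ under $q_0$ converges in distribution and in all moments.

\begin{thm}[Wide limit]\label{thm:limit}
The function $\mathcal F$ attains its maximum on $\Pi\times H$, and $\cL_K^*\to\max\mathcal F$. Every subsequence of an optimal sequence has a further subsequence along which, for some maximiser $(\pi,h)$, the predictive converges to $f_{\pi,h}$, $\pi_K\to\pi$ weakly, and
\[
\kl\qm p\to\tfrac12\|h\|^2+J(\pi),\qquad \frac1K\kl{q_0}\qm\to\mathcal I(\pi)<\infty .
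\]
\end{thm}

No boundedness or regularity of the variational parameters is assumed. The key feature is that $h$ ranges over all of $H$, whatever $\pi$ is.

\paragraph{Invariance gap.}
The proof uses an explicit expression for the gap. If all variances are below $2$, then $e_\theta=d\nu_\theta/d\gamma-1$ lies in $H$. With $\Delta_j=v_j+v_j'-v_jv_j'$, Gaussian integration gives
\begin{equation}\label{eq:overlap}
1+\ip{e_\theta}{e_{\theta'}}=\prod_{j=1}^d\Delta_j^{-1/2}
\exp\frac{2m_jm_j'+(v_j'-1)m_j^2+(v_j-1)m_j'^2}{2\Delta_j}.
\end{equation}
Write $e_i=e_{\theta_i}$, $h_K=K^{-1/2}\sum_ie_i$ and $A_K=K^{-1}\sum_ie_i\otimes e_i$. We call a sequence \emph{regular with limit $(h,A)$} if $h_K\to h$ in $H$, $A_K\to A$ in Hilbert--Schmidt norm, and
\[
\|A\|<1,\qquad \sup_K\tr A_K<\infty,\qquad \max_i\|e_i\|^2/K\to0 .
\]

\begin{prop}\label{prop:regular}
Along a regular sequence, $\kl\qm p\to\frac12\|h\|^2+\frac12\tr\kappa(A)$. In terms of the $K\times K$ matrix $\Gamma_{il}=\ip{e_i}{e_l}/K$,
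\[
\kl{q_0}\qm=\kl{q_0}p-\tfrac12\1^{\mathrm T}\Gamma\1+\tfrac12\tr\Gamma+\tfrac12\ln\det(I-\Gamma)+o(1).
\]
\end{prop}

Along such sequences, one determinant thus replaces the sum over $K!$ permutations. Regular sequences come arbitrarily close to $\max\mathcal F$ (App.~\ref{app:regular}). We do not claim that optimal sequences are regular.

\section{Permutation invariance in regression networks}\label{sec:regression}

We now assume Gaussian noise of variance $\sigma^2$, targets $\y\in\R^N$, and $\G\neq0$. The mean of the exact BNN posterior converges to
\[
\mu^*(x)=\sum_{n=1}^N\alpha_nk(x,x_n),\qquad\alpha=(\G+\sigma^2I)^{-1}\y,
\]
and $p(\D)\to\N(\y;0,\G+\sigma^2I)$. Both facts follow from the central limit theorem, because the likelihood is bounded and continuous and $\E_pf(x)^2=k(x,x)$ (cf.\ \cite{hron}).

\subsection{Optimal invariance-abiding parametrisation}

Let $V(\pi)=\sum_n\ip{\psi_n}{(I-A_\pi)\psi_n}$ be the total predictive variance at the training inputs.

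\begin{thm}[Recovery of the posterior mean]\label{thm:main}
The convex problem
\begin{equation}\label{eq:R}
R=\min_{\pi\in\Pi}\Big\{\frac{V(\pi)}{2\sigma^2}+J(\pi)\Big\}-\frac12\ln\det(I+\sigma^{-2}\G)
\end{equation}
has a unique solution $\pi^*$. Along every optimal sequence, $\pi_K\to\pi^*$ weakly, and the following hold.
\begin{enumerate}
\item[(i)] The predictive converges to the Gaussian process with mean $\mu^*(x)$ and covariance $\ip{\psi_x}{(I-A_{\pi^*})\psi_{x'}}$.
\item[(ii)] The variance does not revert to the prior: $V(\pi^*)<\tr\G$.
\item[(iii)] The invariance gap is $\kl{q_0}\qm=K\,\mathcal I(\pi^*)+o(K)$, with $0<\mathcal I(\pi^*)<\infty$.
\item[(iv)] $\kl\qm{p(\cdot\mid\D)}\to R$. This constant is positive and does not depend on $\y$.
\end{enumerate}
\end{thm}

For $\phi=\tanh$, the uncorrected optimum has limiting mean zero and the prior variance \cite{coker}. Theorem~\ref{thm:main} uses the same variational parameters, and predictions are still made by sampling from $q_0$. Adding the invariance gap to the objective is therefore enough to remove the whole error in the mean.

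\subsection{Remaining error for small noise}

\begin{thm}\label{thm:noise}
Suppose that $\phi$ has a continuous non-zero derivative on some open interval, and that some training input has no zero coordinate. As $\sigma\to0$,
\[
R\asymp\sigma^{-2d/(d+2)},\qquad V(\pi^*)\asymp\sigma^{4/(d+2)},
\]
with constants depending only on $\phi$, $d$ and the inputs.
\end{thm}

The width tends to infinity first here. The corrected variance at the data vanishes with the noise, but more slowly than that of the exact posterior, which totals at most $N\sigma^2$.

\section{Permutation invariance in deep networks}\label{sec:deep}

Consider $L\ge2$ hidden layers of width $K$,
\[
z^{(1)}=W^{(1)}x,\qquad z^{(l+1)}=K^{-1/2}W^{(l+1)}\tanh z^{(l)},\qquad f(x)=K^{-1/2}a^{\mathrm T}\tanh z^{(L)},
\]
with a standard Gaussian prior. Let $q_0$ be a diagonal Gaussian, and let $\qm$ average it over all $(K!)^L$ node permutations. Optimal sequences are defined as before.

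\begin{thm}\label{thm:deep}
Fix $L\ge2$, $\sigma>0$ and a single training input $x\ne0$. There is a target $y$ such that along no optimal sequence does $\E_{q_0}f(x)$ converge to the limit of the exact posterior mean.
\end{thm}

The gap is at most $L\ln K!$, while a hidden weight matrix has $K^2$ entries. Most of its variances must therefore stay close to $1$. Moving the means of the pre-activations then inflates their second moments, and this has an additional cost.

\section{Related work}

Symmetrised variational families go back to Moore \cite{moore}. The construction we study and identity \eqref{eq:gap} are due to Kurle et al.\ \cite{kurle}. Gelberg et al.\ \cite{gelberg} write the permutation gap as a mutual information and train with a sampling estimator of it. With $n$ permutations their estimator is at most $\ln n$, whereas the gap in Theorem~\ref{thm:main} is of order $K$.

Coker et al.\ \cite{coker} prove collapse of the uncorrected objective for odd activations, and show by example that it need not occur for others. We use their device of bounding the KL term through optimality. Tempering is another remedy. For linear networks with one hidden layer and whitened inputs, Zhang and Randrianarisoa \cite{zhang} recover the posterior mean with a temperature tuned to the targets, at which the variance keeps its prior value. Theorem~\ref{thm:main} needs no tuning and covers non-linear activations and all designs.

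The distribution $\qm$ is a permutation mixture in the sense of Han and Niles-Weed \cite{han}. They, and Liang and Han \cite{liang}, bound its $\chi^2$ divergence from the product of its marginals. Our proof of Proposition~\ref{prop:regular} takes from \cite{han} the expression of a second moment as a permanent and its control by complex Gaussians. Determinant asymptotics for such permanents originate with McCullagh \cite{mccullagh}; see also \cite{pal,tripathi}, and \cite{harchaoui} for related Gaussian chaos limits. We regard this computation as a tool, and prove the shifted version that we need. Identifying a likelihood ratio from its second moment follows the idea of small subgraph conditioning \cite{janson}.

\section{Conclusion}

In a wide network with one hidden layer, correcting the ELBO for node permutations recovers the posterior mean exactly and reduces the variance by an amount determined by \eqref{eq:R}. The correction does not recover the full posterior, and in deeper networks it can miss the mean. Our results concern global optima for a fixed dataset. Rates in the width, guarantees for optimisation algorithms, and the exact limit for deep networks remain open.

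\appendix

\section{Notation and standard facts}

Positive constants $c,C$ may change from line to line and never depend on $K$. We write $\bar\nu=\int\nu_\theta\,d\pi_K$ and $S_K(g)=K^{-1/2}\sum_ig(w_i)$, so that $f(x)=S_K(\psi_x)$.

The KL divergence satisfies the data-processing inequality and is jointly weakly lower semicontinuous. Relative to a product measure, it is at least the sum of the divergences of the marginals. We also use
\begin{equation}\label{eq:facts}
\E_qT\le\kl qp+\ln\E_pe^T,\qquad
\int(\sqrt q-\sqrt p)^2\le\kl qp,\qquad
\int\sqrt{qp}\ge e^{-\kl qp/2}.
\end{equation}

For $0<\rho<1$, the Ornstein--Uhlenbeck operator is $U_\rho g(w)=\E\,g(\rho w+\sqrt{1-\rho^2}Z)$ with $Z\sim\gamma$. It multiplies Hermite polynomials of degree $n$ by $\rho^n$. On $H$ it is thus positive and injective, has norm $\rho$ and trace $(1-\rho)^{-d}-1$, and tends strongly to $I$ as $\rho\to1$.

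Two elements of $\Pi$ recur. The point mass $\pi^\circ$ at $(0,\1)$ has $A_{\pi^\circ}=0$. The law $\pi^{\mathrm G}$ of $(\xi/\sqrt2,\frac12\1)$ with $\xi\sim\gamma$ has $A_{\pi^{\mathrm G}}=U_{1/2}$. Every $\pi\in\Pi$ has $v_j\le1$ almost surely, because $\gamma(e^{tw_j^2})<\infty$ for all $t<\frac12$.

\section{Sequences with a bounded KL term}

In this section we assume $\kl\qm p\le C$ along a sequence of widths. All node marginals of $\qm$ equal $\bar\nu$. Hence, with $\varrho=d\bar\nu/d\gamma$,
\begin{equation}\label{eq:marginal}
\int(\sqrt\varrho-1)^2d\gamma\le\kl{\bar\nu}\gamma\le C/K .
\end{equation}

\begin{lemma}\label{lem:compact}
There are $\pi\in\Pi$, $h\in H$ and a subsequence along which $\pi_K\to\pi$ weakly, the predictive converges to $f_{\pi,h}$, and $\liminf\kl\qm p\ge\frac12\|h\|^2+J(\pi)$.
\end{lemma}

\begin{proof}
\emph{Tails.} Let $r(\theta)=\nu_\theta(|w|^2)=|m|^2+\sum_jv_j$ and $B_t=\{|w|^2>t/2\}$. Then $\gamma(B_t)\le2^{d/2}e^{-t/8}$. Applying \eqref{eq:facts} to $(t/16)1_{B_t}$ gives
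\[
\frac t{16}\bar\nu(B_t)\le\frac CK+2^{d/2}e^{-t/16}.
\]
Since $\nu_\theta(|w|^4)\le3r(\theta)^2$, the Paley--Zygmund inequality gives $\nu_\theta(B_t)\ge1/12$ whenever $r(\theta)>t$. So there is $t_0$, independent of $K$, such that $\pi_K(r>t)\le\frac1{2K}+\frac12e^{-t/16}$ for $t\ge t_0$. The left side is either zero or at least $1/K$. Therefore
\begin{equation}\label{eq:tails}
\pi_K(r>t)\le e^{-t/16}\qquad(t\ge t_0).
\end{equation}
Thus $\bar\nu$ has bounded moments of every order. Along a subsequence, $\pi_K$ converges to some $\pi$, and so do the integrals of all continuous functions of polynomial growth on $\Theta$. By \eqref{eq:marginal}, $\pi\in\Pi$.

\emph{Linear statistics.} By \eqref{eq:marginal}, we may assume that $2\sqrt K(\sqrt\varrho-1)$ converges weakly in $L^2(\gamma)$ to some $h$. Let $g$ be continuous and of polynomial growth. Then $(\sqrt\varrho+1)g\to2g$ in $L^2(\gamma)$, because
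\[
\int(\sqrt\varrho-1)^2g^2d\gamma\le(C/K)^{1/2}\big(\bar\nu(g^4)+\gamma(g^4)\big)^{1/2}.
\]
Hence $\sqrt K(\bar\nu(g)-\gamma(g))\to\ip hg$. Taking $g=1$ shows that $h\in H$. If also $g\in H$, then
\[
\E_{q_0}S_K(g)\to\ip hg,\qquad
\Var_{q_0}S_K(g)=\int\Var_{\nu_\theta}(g)\,d\pi_K\to\ip g{(I-A_\pi)g}.
\]
The summands are independent under $q_0$, and their averaged moments are bounded. Lyapunov's theorem and the Cram\'er--Wold device give joint Gaussian limits. Rosenthal's inequality bounds all moments of $S_K(g)$, so these converge too. This applies in particular to $g=\psi_x$.

\emph{Lower bound.} Let $g_1,g_2,\dots$ be the orthonormal Hermite basis of $H$, and let $P_n$ project onto its first $n$ elements. The vector $(S_K(g_j))_{j\le n}$ is symmetric in the nodes. Its limit under $\qm$ is therefore the Gaussian just found, while under $p$ the limit is standard Gaussian. Data processing and lower semicontinuity yield
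\[
\liminf\kl\qm p\ge\tfrac12\|P_nh\|^2+\tfrac12\tr\kappa(P_nA_\pi P_n).
\]
For each $r$, the positive operators $(P_nA_\pi P_n)^r$ converge strongly to $A_\pi^r$. Fatou's lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lem:rate}
Along this subsequence, $K^{-1}\kl{q_0}\qm\to\mathcal I(\pi)<\infty$.
\end{lemma}

\begin{proof}
We first show that few nodes have small variances:
\begin{equation}\label{eq:smallv}
\pi_K(v_j\le M^{-2})\le CM^{-1/2}\qquad\text{for integers }2\le M\le K .
\end{equation}
Split $\R$ into intervals $I_1,\dots,I_M$ of equal standard normal mass. Let $Y_i\in\R^M$ have entries $\sqrt M(1\{w_{ij}\in I_b\}-1/M)$. Then $|Y_i|^2\le M$. Moreover, $Y_i\cdot Y_l$ equals $M-1$ if $w_{ij}$ and $w_{lj}$ share an interval, and $-1$ otherwise. Put
\[
\mu_i=\E_{q_0}Y_i,\qquad\eta=K^{-1/2}\sum_i\mu_i,\qquad T=K^{-1}\sum_{i\ne l}Y_i\cdot Y_l .
\]
Let $\bar\nu_b$ be the mass of $I_b$ under the $j$th marginal of $\bar\nu$. By \eqref{eq:marginal}, $\sum_b(\sqrt{\bar\nu_b}-M^{-1/2})^2\le C/K$. As $M\le K$, this gives $\bar\nu_b\le C/M$, and then $|\eta|^2=KM\sum_b(\bar\nu_b-1/M)^2\le C$.

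We have $\E_{q_0}T=|\eta|^2-K^{-1}\sum_i|\mu_i|^2$ and the orthogonal decomposition
\[
T-\E_{q_0}T=\frac2K\sum_i(Y_i-\mu_i)\cdot(\sqrt K\eta-\mu_i)+\frac1K\sum_{i\ne l}(Y_i-\mu_i)\cdot(Y_l-\mu_l).
\]
The two variances are at most $8M|\eta|^2+8M^2/K$ and $2(M^2\sum_b\bar\nu_b^2+1)$. So $\Var_{q_0}T\le CM$. In the same way, $\E_pT=0$ and $\Var_pT\le CM$. Since $T$ is symmetric, the triangle and Cauchy--Schwarz inequalities give
\[
|\E_{q_0}T|\int\sqrt{\qm p}\le\int\big(|T-\E_{q_0}T|+|T|\big)\sqrt{\qm p}\le C\sqrt M .
\]
By \eqref{eq:facts}, it follows that $K^{-1}\sum_i|\mu_i|^2\le C\sqrt M$.

Every $I_b$ is longer than $2/M$. If $v_{ij}\le M^{-2}$, at most two intervals are needed to cover one standard deviation on both sides of $m_{ij}$, and they carry mass at least $2/3$. Then $1+|\mu_i|^2=M\sum_bq_0(w_{ij}\in I_b)^2\ge2M/9$. This proves \eqref{eq:smallv}.

Now let $D(\theta)=\kl{\nu_\theta}\gamma=\frac12(r(\theta)-d-\sum_j\ln v_j)$. This is a continuous map $\Theta\to[0,\infty]$, and $\int D\,d\pi=\mathcal I(\pi)$ because $\int r\,d\pi=d$. By \eqref{eq:gap}, the gap is $K\int D\,d\pi_K-O(1)$. Hence $\liminf K^{-1}\kl{q_0}\qm\ge\mathcal I(\pi)$.

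For the converse, let $E$ be the set of nodes with some variance at most $K^{-2}$. By \eqref{eq:smallv}, $|E|\le C\sqrt K$. Let $q'$ average $q_0$ over the permutations that fix $E$ pointwise. Then $\qm\ge K^{-|E|}q'$. Applying \eqref{eq:gap} to the remaining nodes gives
\[
\frac1K\kl{q_0}\qm\le\frac{|E|\ln K}K+\int D\,1\{\min_jv_j>K^{-2}\}\,d\pi_K .
\]
By \eqref{eq:smallv}, $\pi_K(K^{-2}<v_j\le s)\le Cs^{1/4}$ for $0<s\le1$. Together with \eqref{eq:tails}, this shows that the last integrand has uniformly exponential tails. Its integral is therefore bounded, and truncating $D$ shows that its upper limit is at most $\int D\,d\pi$.
\end{proof}

\section{Regular sequences and the wide limit}\label{app:regular}

\begin{lemma}\label{lem:clt}
Along a regular sequence and for every $g\in H$, the law of $S_K(g)$ under $\qm$ converges to $\N(\ip hg,\ip g{(I-A)g})$.
\end{lemma}

\begin{proof}
Let $\chi_K=\gamma(e^{\ii g/\sqrt K})$ and $g_K=\sqrt K(e^{\ii g/\sqrt K}/\chi_K-1)$. Then $\chi_K^K\to e^{-\|g\|^2/2}$ and $g_K\to\ii g$ in $L^2(\gamma)$. Extending the inner product bilinearly,
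\[
\E_{q_0}e^{\ii S_K(g)}=\chi_K^K\prod_i(1+t_i),\qquad t_i=K^{-1/2}\ip{e_i}{g_K}.
\]
Here $\sum t_i\to\ii\ip hg$, $\sum t_i^2\to-\ip g{Ag}$, $\max|t_i|\to0$, and $\sum|t_i|^2$ is bounded. Expanding $\ln(1+t_i)$ to second order proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
The operator $A$ is trace class by Fatou's lemma. Let $(g_j)$ be an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_j$, and let $h_j=\ip h{g_j}$. Put $L_K=\qm/p$. We first prove
\begin{equation}\label{eq:second}
\E_pL_K^2\to\prod_j(1-\lambda_j^2)^{-1/2}\exp\frac{h_j^2}{1+\lambda_j}.
\end{equation}

\emph{Representation.} Expanding the square shows that $K!\,\E_pL_K^2$ is the permanent of $(1+\ip{e_i}{e_l})_{i,l}$. Let $X,Y$ be independent isonormal processes on $H$, and set $\xi_i=(X(e_i)+\ii Y(e_i))/\sqrt2$. By Wick's formula, the permanent equals $\E\prod_i|\zeta+\xi_i|^2$, where $\zeta$ is an independent standard complex Gaussian. Circular symmetry lets us replace $\zeta$ by $|\zeta|$, whose square is exponential. Thus
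\begin{equation}\label{eq:wick}
\E_pL_K^2=\frac1{K!}\int_0^\infty e^{-t}\,\E\prod_i|\sqrt t+\xi_i|^2\,dt=\E\prod_i|1+\xi_i/\sqrt T|^2,
\end{equation}
where $T\sim\mathrm{Gamma}(K+1,1)$ is independent of $X,Y$.

\emph{Integrability.} Put $\eta=K^{-1/2}\sum_i\xi_i$ and $Q=K^{-1}\sum_i|\xi_i|^2$. Fix $b>1$ with $b^3\|A\|<1$. For large $K$, $\E e^{b^3Q}=\det(I-b^3A_K)^{-1}$ is bounded. Also, $\eta$ is Gaussian with bounded variance $\|h_K\|^2$. H\"older's inequality gives
\begin{equation}\label{eq:ui}
\E e^{b^2(2|\eta|+Q)}\le C .
\end{equation}
For $t\le K/b$, the AM--GM inequality and $s^K/K!\le b^{-K}e^{bs}$ give
\[
\frac1{K!}\prod_i|\sqrt t+\xi_i|^2\le\frac{(t+2|\eta|+Q)^K}{K!}\le b^{-K}e^{b(t+2|\eta|+Q)}.
\]
This range contributes at most $CKe^{K(1-1/b-\ln b)}\to0$ to \eqref{eq:wick}. On $\{T>K/b\}$, the inequality $|1+z|^2\le e^{2\re z+|z|^2}$ bounds the last product in \eqref{eq:wick} by $e^{b(2|\eta|+Q)}$. This bound is uniformly integrable by \eqref{eq:ui}.

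\emph{Limit.} We have $T/K\to1$ in probability. Also $\max_i|\xi_i|/\sqrt K\to0$ in probability, since $\sum_i\E|\xi_i|^4/K^2=2\sum_i\|e_i\|^4/K^2\to0$. Write $A[X]=\sum_j\lambda_j(X(g_j)^2-1)$ for the centred quadratic form. It is linear in the operator and has second moment $2\|A\|_{\mathrm{HS}}^2$. Moreover, $K^{-1}\re\sum_i\xi_i^2=\frac12(A_K[X]-A_K[Y])$. Since $\ln|1+z|^2=2\re z-\re z^2+O(|z|^3)$, the last product in \eqref{eq:wick} converges in probability to
\[
\exp\big(\sqrt2X(h)-\tfrac12A[X]+\tfrac12A[Y]\big).
\]
Integrating one coordinate at a time gives \eqref{eq:second}.

\emph{From the second moment to the KL divergence.} Let $\mathbf S_K=(S_K(g_j))_{j\ge1}$. It converges in law to $P_\infty=\bigotimes_j\N(0,1)$ under $p$. By Lemma~\ref{lem:clt}, it converges to $Q_\infty=\bigotimes_j\N(h_j,1-\lambda_j)$ under $\qm$. By \eqref{eq:overlap}, the finite-dimensional likelihood ratios of these limits form an $L^2$-bounded martingale. Its limit $L_\infty=dQ_\infty/dP_\infty$ has second moment equal to the right side of \eqref{eq:second}.

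Let $(L,\mathbf S)$ be any subsequential weak limit of $(L_K,\mathbf S_K)$ under $p$. Uniform integrability gives $\E[L\,F(\mathbf S)]=Q_\infty(F)$ for bounded continuous $F$. Hence $\E[L\mid\mathbf S]=L_\infty(\mathbf S)$. By Fatou's lemma and \eqref{eq:second}, $\E L^2\le\E L_\infty(\mathbf S)^2$. This forces $L=L_\infty(\mathbf S)$. The $L^2$ bound makes $L_K\ln L_K$ uniformly integrable, so
\[
\kl\qm p\to\kl{Q_\infty}{P_\infty}=\frac12\sum_j\big(h_j^2+\kappa(\lambda_j)\big).
\]
Finally, $\1^{\mathrm T}\Gamma\1=\|h_K\|^2$, and $\Gamma$ has the same non-zero eigenvalues as $A_K$. The power series of $\kappa$ gives $\tr\kappa(A_K)\to\tr\kappa(A)$. The second assertion now follows from \eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:construct}
Let $\pi\in\Pi$ and $0<\rho<1$. For every $h$ in a dense subset of $H$, there is a regular sequence with limit $(h,U_\rho A_\pi U_\rho)$ and all variances in $(0,1)$.
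\end{lemma}

\begin{proof}
\emph{The shift.} The convex cone generated by the functions $e_{(m,\1/2)}$, $m\in\R^d$, is dense in $H$. Otherwise, separation gives $g\ne0$ in $H$ with $\nu_{(m,\1/2)}(g)\le0$ for all $m$. This continuous function of $m$ has mean $\gamma(g)=0$ under $\pi^{\mathrm G}$, so it vanishes. Then $U_{1/\sqrt2}\,g=0$, a contradiction.

Let $h=\sum_lc_le_{(m_l,\1/2)}$ be a finite sum with $c_l\ge0$. Give $\lfloor c_l\sqrt K\rfloor$ nodes the parameter $(m_l,\frac12\1)$. These nodes contribute $h+o(1)$ to $h_K$, and $O(K^{-1/2})$ in trace norm to $A_K$.

\emph{The other nodes.} There remain $n=K-O(\sqrt K)$ nodes. Let $\pi_\rho$ be the image of $\pi$ under
\[
\theta\mapsto\theta'=(\rho m,\ \rho^2v+(1-\rho^2)\1).
\]
Since $\nu_{\theta'}(g)=\nu_\theta(U_\rho g)$, we have $\pi_\rho\in\Pi$ and $A:=A_{\pi_\rho}=U_\rho A_\pi U_\rho$. The new variances lie in $[1-\rho^2,1]$, and
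\[
\|A\|\le\rho^2,\qquad\int\|e_\theta\|^2d\pi_\rho=\tr A\le\tr U_\rho^2<\infty,\qquad
\int e_\theta\,d\pi_\rho=0,\qquad\int e_\theta\otimes e_\theta\,d\pi_\rho=A .
\]
Write $\pi_\rho$ as the image of Lebesgue measure on $[0,1]$ under a measurable map $\vartheta$, and put $F(t)=e_{\vartheta(t)}$. We use stratified sampling: draw independent $t_i$, uniform on $((i-1)/n,i/n)$, and set $\theta_i=\vartheta(t_i)$. If $F_n$ denotes the average of $F$ on each of these intervals, then
\[
\E\Big\|n^{-1/2}\sum_iF(t_i)\Big\|^2=\int_0^1\|F-F_n\|^2dt\to0 .
\]
For every integrable $\Phi$ with values in a separable Hilbert space, $\E\|n^{-1}\sum_i\Phi(t_i)-\int\Phi\|\to0$. Indeed, this is clear for continuous $\Phi$, and the expression is always at most $2\|\Phi\|_{L^1}$. Apply this to $F\otimes F$ and to $\|F\|^2$. Lastly, for every $M$,
\[
\E\max_i\|F(t_i)\|^2/n\le M/n+\int_0^1\|F\|^21\{\|F\|^2>M\}\,dt,
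\]
so the left side tends to zero. For each $K$, choose a realisation for which the sum of these four errors is at most its expectation. The resulting sequence is regular with limit $(h,A)$.

By the continuity of \eqref{eq:overlap}, any variance equal to $1$ can be decreased so that each $e_i$ moves by at most $1/K$. This preserves regularity and the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $J(\pi)<\infty$ and $h\in H$. Take a sequence from Lemma~\ref{lem:construct} with limit $(h',U_\rho A_\pi U_\rho)$. The ordered eigenvalues of $U_\rho A_\pi U_\rho$ are at most those of the compact operator $A_\pi$. By Proposition~\ref{prop:regular}, the KL term thus has a limit that is at most $\frac12\|h'\|^2+J(\pi)$. Lemma~\ref{lem:clt} gives the limiting law of $f$, and Lemma~\ref{lem:compact} bounds its moments. Hence $\E_{q_0}\Lambda$ converges to the corresponding Gaussian expectation. This expectation is continuous in the mean and covariance. Letting $\rho\to1$ and $h'\to h$, we obtain
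\[
\liminf\cL_K^*\ge\sup\mathcal F\ge\mathcal F(\pi^\circ,0)>-\infty .
\]
Since $\Lambda$ is bounded above, every optimal sequence therefore has a bounded KL term. Given any subsequence, Lemma~\ref{lem:compact} provides a further one and a pair $(\pi,h)$ with $\limsup\cL_K^*\le\mathcal F(\pi,h)$ along it. So $(\pi,h)$ is a maximiser, and $\cL_K^*\to\max\mathcal F$. Along this subsequence both the ELBO and $\E_{q_0}\Lambda$ converge, which gives the limit of the KL term. Lemma~\ref{lem:rate} gives the limit of the gap.
\end{proof}

\section{Optimal parameters for regression}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For Gaussian noise, the limiting objective separates:
\[
-\mathcal F(\pi,h)=\frac N2\ln(2\pi\sigma^2)+\Big[\sum_n\frac{(y_n-\ip h{\psi_n})^2}{2\sigma^2}+\frac{\|h\|^2}2\Big]+\Big[\frac{V(\pi)}{2\sigma^2}+J(\pi)\Big].
\]
The first bracket is a ridge regression. Its unique minimiser is $h^*=\sum_n\alpha_n\psi_n$, its minimum is $\frac12\y^{\mathrm T}\alpha$, and $\ip{h^*}{\psi_x}=\mu^*(x)$. The second bracket has a minimiser by Theorem~\ref{thm:limit}.

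\emph{Uniqueness.} The operator $A_\pi$ is affine in $\pi$. Each $\tr A^r$ is convex on positive operators, and strictly so for $r=2$. Hence all minimisers have the same $A_\pi$. This operator determines $\int\nu_\theta(g)\nu_\theta(g')\,d\pi$ for all bounded complex $g,g'$, by centring and bilinearity. For $g=e^{\ii(s/2+t)\cdot w}$ and $g'=e^{\ii(s/2-t)\cdot w}$, the integral is
\[
\int\exp\Big(\ii s\cdot m-\sum_jv_j(s_j^2/4+t_j^2)\Big)d\pi .
\]
For fixed $s$, uniqueness of the Laplace transform in $(t_j^2)_j$ determines $\int e^{\ii s\cdot m}1\{v\in E\}\,d\pi$ for all Borel sets $E$. Uniqueness of the Fourier transform then determines $\pi$.

Thus $\mathcal F$ has a single maximiser, and the limits in Theorem~\ref{thm:limit} hold along the whole sequence. This proves (i) and the limit in (iii). Subtracting $\max\mathcal F$ from $\ln\N(\y;0,\G+\sigma^2I)$ gives the limit in (iv). It remains to prove the strict inequalities.

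\emph{No reversion to the prior.} The measure $(1-\varepsilon)\pi^\circ+\varepsilon\pi^{\mathrm G}$ has operator $\varepsilon U_{1/2}$. It therefore has $J=O(\varepsilon^2)$ and $V=\tr\G-\varepsilon\sum_n\ip{\psi_n}{U_{1/2}\psi_n}$, where the sum is positive. So the minimum of the second bracket is below $\tr\G/(2\sigma^2)$, which proves (ii). In particular, $\pi^*\ne\pi^\circ$. If $\mathcal I(\pi^*)$ were zero, we would have $v=\1$ almost surely. Then $\int r\,d\pi^*=d$ would force $m=0$ and $\pi^*=\pi^\circ$. This completes (iii).

\emph{Positivity of $R$.} Let $B=\sigma^{-2}\sum_n\psi_n\otimes\psi_n$, $A_0=B(I+B)^{-1}$ and $A=A_{\pi^*}$. Then
\[
2R=\tr B(I-A)+\tr\kappa(A)-\ln\det(I+B),
\]
and the right side vanishes when $A$ is replaced by $A_0$. Convexity gives $\tr A^r\ge\tr A_0^r+r\tr A_0^{r-1}(A-A_0)$, with excess $\|A-A_0\|_{\mathrm{HS}}^2$ for $r=2$. Since $\sum_{r\ge2}A_0^{r-1}=B$, dividing by $r$ and summing yields $R\ge\frac14\|A-A_0\|_{\mathrm{HS}}^2$.

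Suppose $A=A_0$. Each $\psi_n$ is odd in $a$, so $A$ annihilates $u_j$, $u_j^2-1$, $a^2-1$ and $a^4-3$. These functions then have $\nu_\theta$-mean zero for $\pi^*$-almost every $\theta$. A scalar Gaussian with mean $m$ and variance $v$ has fourth moment $3(m^2+v)^2-2m^4$. It follows that $\theta=(0,\1)$ almost surely, a contradiction.
\end{proof}

\section{Small-noise asymptotics}

We work under the assumptions of Theorem~\ref{thm:noise}. Constants do not depend on $s$ or $\sigma$.

\begin{lemma}\label{lem:up}
For $0<s\le1$, some $\pi\in\Pi$ has $V(\pi)\le Cs$ and $J(\pi)\le Cs^{-d/2}$.
\end{lemma}

\begin{proof}
Let $\xi,\xi',Z\sim\gamma$ be independent, and put
\[
t=\min\{\tfrac12,\ s(1+|\xi|^2)^2\},\qquad m=\xi/\sqrt2+\sqrt{\tfrac12-t}\,\xi',\qquad w=m+\sqrt t\,Z .
\]
Given $\xi$, we have $w\sim\N(\xi/\sqrt2,I/2)$. So $w\sim\gamma$, and the law $\pi^s$ of $\theta=(m,t\1)$ lies in $\Pi$. Since $|\nabla\psi_n|^2\le C(1+|w|^2)$, the Gaussian Poincar\'e inequality gives $V(\pi^s)\le C\,\E[t(1+|w|^2)]\le Cs$.

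In terms of densities, $1+\tr A_{\pi^s}=\E[\nu_\theta(w)/\gamma(w)]$. The event $\{t=\frac12\}$ contributes at most $1+\tr A_{\pi^{\mathrm G}}=2^d$. On its complement, $\nu_\theta(w)\le s^{-d/2}F(\xi)$ with $F(\xi)=(1+|\xi|^2)^{-d}$. Given $w$, we have $\xi\sim\N(w/\sqrt2,I/2)$, so $\E[F(\xi)/\gamma(w)]=2^{d/2}\int F(\xi)\,d\xi<\infty$. Hence $\tr A_{\pi^s}\le Cs^{-d/2}$.

To control eigenvalues near $1$, we mix several scales. Let $n$ be the least integer with $2^ns>1$. Set $\pi^{(i)}=\pi^{2^is}$ for $0\le i<n$ and $\pi^{(n)}=\pi^\circ$. Let $\pi=\sum_ic_i\pi^{(i)}$ with $c_i\propto4^{-i}$, so that $\frac344^{-i}\le c_i\le4^{-i}$. Then $V(\pi)\le Cs$ and $\tr A_\pi\le Cs^{-d/2}$.

Let $b_i$ count the eigenvalues of $A_\pi$ above $1-c_i/2$. Since $I-A_\pi\ge c_i(I-A_{\pi^{(i)}})$, each corresponding unit eigenvector $g$ has $\ip g{A_{\pi^{(i)}}g}>\frac12$. Thus $b_i\le2\tr A_{\pi^{(i)}}\le C(2^is)^{-d/2}$, and $b_n=0$. Eigenvalues $\lambda\le1-c_0/2$ have $\kappa(\lambda)\le C\lambda$. Therefore
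\[
2J(\pi)\le C\tr A_\pi+\sum_{i<n}b_i\ln(2/c_{i+1})\le Cs^{-d/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
If $\pi\in\Pi$, $0<s\le1$ and $V(\pi)\le s$, then $1+4J(\pi)\ge cs^{-d/2}$.
\end{lemma}

\begin{proof}
By assumption, there are a training input $x$ and a cube $w_0+[-2\delta,2\delta]^d$ on which $\psi_x$ is continuously differentiable, with all partial derivatives at least $c$ in modulus. Draw $\theta\sim\pi$ and $Z\sim\gamma$ independently. Then $m+\sqrt v\,Z\sim\gamma$, where products are taken coordinatewise.

Let $c_0=\gamma(w_0+[-\delta,\delta]^d)$, and choose $b$ with $\mathbb P(|Z|_\infty>b)\le c_0/2$. With $\pi$-probability at least $c_0/2$, we have $v\le\1$ and there exists $z\in[-b,b]^d$ with $m+\sqrt v\,z\in w_0+[-\delta,\delta]^d$. For such $\theta$, $|m|\le C$. On the cube $z+[-\delta,\delta]^d$, the standard Gaussian density is bounded below. On the same cube, the $j$th derivative of $Z\mapsto\psi_x(m+\sqrt v\,Z)$ has constant sign and modulus at least $c\sqrt{v_j}$. Integrating along lines in direction $j$ gives $\Var_{\nu_\theta}(\psi_x)\ge cv_j$ for every $j$. Markov's inequality now yields
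\begin{equation}\label{eq:good}
\pi\big(|m|\le C,\ \max_jv_j\le Cs\big)\ge c_0/4 .
\end{equation}

Tile $\R^d$ by cubes of side $\sqrt s$, and keep the $M\le Cs^{-d/2}$ cubes that meet a sufficiently large fixed ball. Each cube $Q$ has $\gamma(Q)\le s^{d/2}$. Every $\theta$ in the event \eqref{eq:good} gives mass at least $c$ to one of the kept cubes. Extend $A_\pi$ to $\tilde A$ on $L^2(\gamma)$ by $\tilde A1=1$. For the orthonormal functions $g_Q=1_Q/\sqrt{\gamma(Q)}$,
\[
\sum_Q\ip{g_Q}{\tilde Ag_Q}=\int\sum_Q\frac{\nu_\theta(Q)^2}{\gamma(Q)}\,d\pi\ge cs^{-d/2}.
\]
By Cauchy--Schwarz, $1+\tr A_\pi^2=\tr\tilde A^2\ge cs^{-d}/M\ge cs^{-d/2}$. Finally, $4J(\pi)\ge\tr A_\pi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Lemma~\ref{lem:up} with $s=\sigma^{4/(d+2)}$ gives
\[
\frac{V(\pi^*)}{2\sigma^2}+J(\pi^*)\le C\sigma^{-2d/(d+2)}.
\]
This proves both upper bounds. By Lemma~\ref{lem:low}, the bound on $J(\pi^*)$ is incompatible with $V(\pi^*)\le c\sigma^{4/(d+2)}$ if $c$ is small enough. This proves the lower bound on $V(\pi^*)$. The lower bound on $R$ follows, because the log-determinant in \eqref{eq:R} is $O(\ln(1/\sigma))$.
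\end{proof}

\section{Failure of mean recovery in deep networks}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Write $f=f(x)$, $W=W^{(L)}$, $z=z^{(L)}$ and $b=\tanh z^{(L-1)}\in[-1,1]^K$. Put
\[
s=|b|^2/K,\qquad \hat s_j=K^{-1}\sum_iW_{ji}^2b_i^2,\qquad\omega(s)=\E\tanh'(\sqrt sZ),
\]
where $Z\sim\N(0,1)$. Under the prior, the law of large numbers applied layer by layer gives $s\to s_\infty>0$ in probability. Hence $f$ converges in law to $\N(0,k)$ with $k=\E\tanh^2(\sqrt{s_\infty}Z)$. The exact posterior mean thus tends to $\beta y$, where $\beta=k/(k+\sigma^2)$. We use the permutation-invariant statistic
\[
T=\frac1{\sqrt K}\sum_j\Big[\operatorname{sgn}(a_j)\big(\tanh z_j-\omega(s)z_j\big)-(z_j^2-\hat s_j)\Big].
\]

\emph{The statistic under $q_0$.} Let $W_{ji}$ have mean $m_{ji}$ and variance $v_{ji}$. Given $b$, the variable $z_j$ is independent of $a_j$ and Gaussian, say $\N(\mu_j,s_j)$. By the triangle inequality,
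\[
\delta_j^2:=(\sqrt{s_j}-\sqrt s)^2\le K^{-1}\sum_i(\sqrt{v_{ji}}-1)^2 .
\]
Since $\tanh$ is odd and $|\tanh''|\le1$, we have $|\E[\tanh z_j\mid b]-\omega(s_j)\mu_j|\le\mu_j^2/2$ and $|\omega(s_j)-\omega(s)|\le|\delta_j|$. Therefore
\[
\big|\E[\tanh z_j-\omega(s)z_j\mid b]\big|\le\mu_j^2+\delta_j^2/2,\qquad
\E[z_j^2-\hat s_j\mid b]\ge\mu_j^2-K^{-1}\sum_im_{ji}^2 ,
\]
where the second inequality is a direct computation. The terms $\mu_j^2$ cancel in $T$. Using $(\sqrt v-1)^2\le v-1-\ln v$, we obtain
\[
\E_{q_0}T\le2K^{-3/2}\,\kl{q_0}p .
\]
Along an optimal sequence, $\cL(\qm)\ge\cL(p)-o(1)\ge-C$, so $\kl\qm p$ is bounded. As $\qm\ge q_0/(K!)^L$, identity \eqref{eq:gap} gives $\kl{q_0}p\le C+LK\ln K$. Hence $\E_{q_0}T\le o(1)$.

\emph{The statistic under $p$.} Let $0<\varepsilon\le1$. Given $b$, the variable $f-\varepsilon T$ is $K^{-1/2}$ times a sum of i.i.d.\ centred terms. These terms are sub-exponential uniformly in $b$ and $K$, because $s\le1$ and $\hat s_j\le K^{-1}\sum_iW_{ji}^2$. So for fixed $t$, uniformly in $b$,
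\[
\ln\E_p[e^{t(f-\varepsilon T)}\mid b]=\tfrac12t^2\Var_p(f-\varepsilon T\mid b)+O(K^{-1/2}).
\]
Gaussian integration by parts shows that $\tanh z_j-\omega(s)z_j$ is conditionally orthogonal to $z_j$. Thus
\[
\Cov_p(f,T\mid b)=\sqrt{2/\pi}\;\E\big(\tanh(\sqrt sZ)-\omega(s)\sqrt sZ\big)^2,
\]
which is continuous in $s$ and positive at $s_\infty$. Also $\Var_p(T\mid b)\le C$. By bounded convergence, we can fix a small $\varepsilon$ and a constant $k'\in(0,k)$ such that, for every $t$,
\[
\limsup_K\ln\E_pe^{t(f-\varepsilon T)}\le t^2k'/2 .
\]

\emph{A bound on the ELBO.} Let $y>0$ and $t=y/(k'+\sigma^2)$, and write $\mu=\E_{q_0}f$ along an optimal sequence. By \eqref{eq:facts} and the two previous steps, $\kl\qm p\ge t\mu-t^2k'/2-o(1)$. Moreover, $(y-\mu)^2/(2\sigma^2)+t\mu\ge ty-t^2\sigma^2/2$. Hence
\[
\limsup_K\cL_K^*(y)\le-\frac12\ln(2\pi\sigma^2)-\frac{y^2}{2(k'+\sigma^2)} .
\]
Put $\Psi_K(y)=\cL_K^*(y)+y^2/(2\sigma^2)$ and $\beta'=k'/(k'+\sigma^2)<\beta$. With a constant independent of $y$, the bound reads
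\begin{equation}\label{eq:deep}
\limsup_K\Psi_K(y)\le C+\beta'y^2/(2\sigma^2).
\end{equation}

\emph{Conclusion.} For fixed variational parameters, $\cL(\qm)+y^2/(2\sigma^2)$ is affine in $y$ with slope $\mu/\sigma^2$. Suppose that for each positive integer $y$ some optimal sequence has $\mu\to\beta y$. Using its parameters at the target $y+1$ gives $\Psi_K(y+1)\ge\Psi_K(y)+\beta y/\sigma^2-o(1)$. Since $\Psi_K(1)\ge-C$, summation yields
\[
\liminf_K\Psi_K(n)\ge-C+\beta\,n(n-1)/(2\sigma^2)
\]
for every integer $n\ge1$. For large $n$ this contradicts \eqref{eq:deep}.
\end{proof}

\end{document}
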